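\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\theta}{\vartheta}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\meff}{m_{\mathrm{eff}}}

\begin{document}

\title{On central limit theorems and their rates for power variations of the linear stochastic heat equation observed at arbitrary sites}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

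\begin{abstract}
We study the stochastic heat equation on the real line with additive space-time white noise and zero initial condition, observed at equidistant times and at finitely many arbitrary sites. For spatial averages of temporal power variations of any order $p>0$, we show that asymptotic normality is equivalent to the vanishing of an explicit functional of the design, and that this functional bounds the total variation distance to the normal law up to a constant. For $p\ge1$ we prove a matching lower bound. All constants are independent of the design. This removes the separation condition on the sites from the central limit theorem of Bibinger and Trabs \cite{BT}.
\end{abstract}

\section{Introduction and main result}

Quantities that evolve randomly in space and time are often modelled by stochastic partial differential equations, whereas data usually come from finitely many sensors that are read at regular times. Power variations of the time increments are a basic tool for estimating coefficients from such data; \cite{Cialenco} surveys the statistical background. If the sensors are dense or irregularly placed, it is not clear how much is gained by averaging over them, nor how well the average is approximated by a normal law.

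At a fixed number of sites, central limit theorems for variations of the stochastic heat equation are due to Swanson \cite{Swanson}, Cialenco and Huang \cite{CH}, and Chong \cite{Chong1,Chong2}, who covers stochastic volatility and certain multiplicative noises. C\^impean, Nachit and Tudor \cite{CNT} give Wasserstein bounds for the quartic variation at one site. Averages over a growing number of sites were analysed by Bibinger and Trabs, for squared increments on an interval in \cite{BT0} and for integer powers on the real line in \cite{BT}. Their mixing argument needs the distance between sites to be much larger than the square root of the time step. Hildebrandt and Trabs \cite{HT} reach other mesh ratios, for quadratic variations on an equidistant grid in an interval, by passing to spatial and space-time increments. As for rates, Nourdin, Nualart and Peccati \cite{NNP} bound the total variation distance for weakly differentiable functions of a stationary Gaussian sequence, including $|x|^p$ with $p\ge1$; see \cite{ADP} for convergence under weaker regularity. Within a fixed Wiener chaos, which here means $p=2$, Nourdin and Peccati \cite{NP15} express the exact rate through the third and fourth cumulants.

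This note keeps the Gaussian model and the statistic of \cite{BT} and makes no assumption on the sites. They may be separated, dense, clustered or repeated. We determine for which designs the central limit theorem holds and, for $p\ge 1$, the exact order of its error. To our knowledge, neither was known for general designs. Let $X$ be the mild solution of
\begin{equation}\label{eq:heat}
\partial_tX_t(x)=\frac{\theta}{2}\partial_{xx}X_t(x)+\sigma\dot W(t,x),\qquad X_0=0,\qquad t>0,\ x\in\R,
\end{equation}
where $\theta,\sigma>0$ and $\dot W$ is space-time white noise. That is,
\[
X_t(x)=\sigma\int_0^t\int_\R G(t-s,x-y)\,W(ds,dy),\qquad G(t,x)=\frac{e^{-x^2/(2\theta t)}}{\sqrt{2\pi\theta t}}.
\]
Given observations at times $t_i=i\Delta_n$, $0\le i\le n$, and sites $x_1,\dots,x_m\in\R$, the averaged \emph{power variation} of order $p>0$ and its standardization are
\[
\bar V^p_{n,m}:=\frac1{nm}\sum_{i=1}^n\sum_{k=1}^m\bigg|\frac{X_{t_i}(x_k)-X_{t_{i-1}}(x_k)}{\Delta_n^{1/4}}\bigg|^p,
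\qquad
F:=\frac{\bar V^p_{n,m}-\E[\bar V^p_{n,m}]}{\Var(\bar V^p_{n,m})^{1/2}}.
\]
In one time step heat spreads over a distance of order $\sqrt{\theta\Delta_n}$. We therefore put $y_k:=x_k/\sqrt{\theta\Delta_n}$ and let $m_j$ be the number of $k$ for which $y_k$ lies in the \emph{cell} $[j,j+1)$, $j\in\Z$. The design enters through an effective number of sites and a ratio of Lyapunov type,
\begin{equation}\label{eq:L}
\meff:=\frac{m^2}{\sum_jm_j^2},\qquad L:=\frac1{\sqrt n}\,\frac{\sum_jm_j^3}{\big(\sum_jm_j^2\big)^{3/2}}.
\end{equation}
Let $\tau:=(2/(\pi\theta))^{1/4}\sigma$ and $N\sim\mathcal N(0,1)$. We write $d_K$, $d_W$ and $d_{TV}$ for the Kolmogorov, $1$-Wasserstein and total variation distances. The constants implied by $\lesssim$ and $\asymp$ depend only on $p$, and on the exponents $\kappa$ and $q$ where these occur.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:heat} and let $p>0$. For all $n,m\ge1$, $\Delta_n>0$ and $x_1,\dots,x_m\in\R$ the following holds.
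\begin{enumerate}
\item[(a)] $\Var(\bar V^p_{n,m})\asymp\tau^{2p}/(n\,\meff)$.
\item[(b)] For every $\kappa\ge1$ and every measurable $h$ with $|h(x)|\le(1+|x|)^\kappa$,
\[
\big|\E[h(F)]-\E[h(N)]\big|\lesssim L.
\]
\item[(c)] If $p\ge1$, then $d_K(F,N)\asymp d_W(F,N)\asymp d_{TV}(F,N)\asymp L$.
\item[(d)] Along any sequence of designs, $F\overset{d}{\to}\mathcal N(0,1)$ if and only if $L\to0$.
\end{enumerate}
\end{theorem}

One always has $(n\,\meff)^{-1/2}\le L\le n^{-1/2}$. Hence $n\to\infty$ alone implies convergence in total variation, and the central limit theorem can also hold with $n$ fixed. The variance does not determine the rate. If about $m^\alpha$ sites share one cell, with $1/3<\alpha<1/2$, and the others lie in distinct cells, then $\meff\asymp m$, but $L\asymp n^{-1/2}m^{3\alpha-3/2}$ is much larger than $(nm)^{-1/2}$. Some restriction on $p$ is needed in (c): at the end of Section~\ref{sec:analysis} we show that (c) fails for some $p\in(0,1)$. We claim no lower bound on the rate for $p<1$.

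To make the centring and scaling explicit, define for $y\in\R$, $s\ge0$ and $r\in\Z$
\[
\Psi_y(s):=\frac12\int_0^st^{-1/2}e^{-y^2/(2t)}\,dt,\qquad
\gamma(r,y):=\tfrac12\big(\Psi_y(|r+1|)-2\Psi_y(|r|)+\Psi_y(|r-1|)\big).
\]
Let $\mu_p:=\E[|N|^p]$, and let $\rho_p(z):=\Cov(|N_1|^p,|N_2|^p)$ for jointly normal standard variables with correlation $z$. Set
\[
K_p(y):=\sum_{r\in\Z}\rho_p(\gamma(r,y)),\quad
v_m^2:=\frac1{m^2}\sum_{k,l=1}^mK_p(y_k-y_l),\quad
\mathfrak b_n:=\mu_p\sum_{i=1}^n\Big(1-\big(1+\gamma(2i-1,0)\big)^{p/2}\Big).
\]
Theorem~1 of \cite{BT} asserts, for $p\in\N$, $n\to\infty$ and $\Delta_n\to0$, that
\begin{equation}\label{eq:BT}
\sqrt{mn}\,\big(\tau^{-p}\bar V^p_{n,m}-\mu_p\big)\overset{d}{\longrightarrow}\mathcal N\big(0,K_p(0)\big)
\end{equation}
if $\Delta_n/\delta_m^2\to0$, where $\delta_m$ is the smallest distance between sites.

\begin{corollary}\label{cor:explicit}
Fix $p,\theta,\sigma>0$ and let $n\to\infty$, where $m$, $\Delta_n$ and the sites may depend on $n$ in any way.
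\begin{enumerate}
\item[(a)] We have $v_m^2\asymp1/\meff$ for large $n$, and in total variation
\[
\frac{\sqrt n}{v_m}\Big(\tau^{-p}\bar V^p_{n,m}-\mu_p+\frac{\mathfrak b_n}{n}\Big)\longrightarrow\mathcal N(0,1).
\]
The term $\mathfrak b_n/n$ can be omitted if and only if $\meff=o(n)$.
\item[(b)] The convergence \eqref{eq:BT} holds if and only if $m=o(n)$ and
\begin{equation}\label{eq:pairs}
\#\big\{(k,l):k\ne l,\ |x_k-x_l|\le R\sqrt{\Delta_n}\big\}=o(m)\qquad\text{for every }R>0.
\end{equation}
\item[(c)] Let $x_k=k\delta_m$ and $r:=\delta_m/\sqrt{\theta\Delta_n}>0$. Then $\meff\asymp\min(m,1+mr)$ and $L\asymp(n\,\meff)^{-1/2}$. If $m\to\infty$ and $r\to r_0\in(0,\infty)$, then $mv_m^2\to\sum_{l\in\Z}K_p(lr_0)$. If $r\to0$ and $mr\to\infty$, then $mrv_m^2\to\int_\R K_p(y)\,dy$.
\end{enumerate}
\end{corollary}

Part (b) also corrects the arXiv version of \cite{BT}, in which $m$ may exceed $n$. The bias has exact order $1/n$ and is not reduced by spatial averaging, so \eqref{eq:BT} requires $m=o(n)$. For a design outside the scope of \cite{BT}, take the grid $t_i=i/n$, $x_k=k/m$ in the unit square with $m/\sqrt n\to\infty$. Then
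\[
n^{3/4}\big(\tau^{-p}\bar V^p_{n,m}-\mu_p\big)\longrightarrow\mathcal N\Big(0,\sqrt\theta\int_\R K_p(y)\,dy\Big)
\]
for all $p>0$, and $d_{TV}(F,N)\asymp n^{-3/4}$ for $p\ge1$.

The proof splits off a finitely dependent part of the solution that is as rough in space as the solution itself. This is what keeps the constants bounded when sites come arbitrarily close. The remaining tools are borrowed. We use Stein's method for local dependence \cite{CS}, together with the idea of R\"ollin \cite{Rollin} and Fang \cite{Fang} of reaching total variation through the stability of conditional laws under shifts; see also \cite{CX}. That stability comes from the classical extraction of an absolutely continuous component, used for instance in \cite{BC}. The rest of the field is treated by the Malliavin--Stein method \cite{NP12}. Our lower bound quantifies the nonnegative skewness of convex Gaussian functionals, which is the infinitesimal form of the convexity theorem of Chen \cite{Chen}. His stochastic control proof suggested formula \eqref{eq:third} below.

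\section{Analysis of power variations for arbitrary designs}\label{sec:analysis}

We work with the rescaled solution and its increments,
\[
Y_i(y):=\frac{X_{t_i}(y\sqrt{\theta\Delta_n})}{\tau\Delta_n^{1/4}},\qquad Z_i(y):=Y_i(y)-Y_{i-1}(y).
\]
Let $\beta(r,y):=(1+|r|+y^2)^{-3/2}$ and $\Lambda(y):=(1-|y|)_+$. Bounded shifts of its arguments change $\beta$ by a bounded factor. Its restriction to $\Z^2$ belongs to $\ell^q$ for every $q>1$, though not to $\ell^1$. The next proposition, proved in Section~\ref{sec:proofs}, contains all that we need about the equation.

\begin{proposition}\label{prop:cov}
For $i,j\ge1$ and $y,y'\in\R$,
\begin{equation}\label{eq:cov}
c_{ij}(y):=\Cov\big(Z_i(y'+y),Z_j(y')\big)=\gamma(i-j,y)+\gamma(i+j-1,y).
\end{equation}
\begin{enumerate}
\item[(i)] We have $|\gamma(r,y)|\lesssim\beta(r,y)$ and $|c_{ij}(y)|\lesssim\beta(i-j,y)$. If $|i-j|\ge2$ or $|y|\ge1$, then also $|c_{ij}'(y)|+|c_{ij}''(y)|\lesssim\beta(i-j,y)$.
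\item[(ii)] We have $\nu_i^2:=c_{ii}(0)\in[2^{-1/2},1)$, $c_{ii}(y)\ge1/25$ for $|y|\le1$, and $\Var(Z_i(y)-Z_i(y'))\lesssim|y-y'|$.
\item[(iii)] For an absolute constant $\eps>0$, the kernel $\Cov(Y_i(y),Y_j(y'))-\eps^2\ind_{\{i=j\}}\Lambda(y-y')$ is positive semidefinite on $\{1,2,\dots\}\times\R$.
\end{enumerate}
\end{proposition}

For an index $u=(i,k)$ with $1\le i\le n$ and $1\le k\le m$, put $Z_u:=Z_i(y_k)$ and call $a(u):=(i,\lfloor y_k\rfloor)\in\Z^2$ the \emph{box} of $u$. Let
\[
C_{uv}:=\Cov(Z_u,Z_v),\qquad S:=\sum_u|Z_u|^p=nm\,\tau^{-p}\bar V^p_{n,m},\qquad s^2:=\Var(S),
\]
so that $F=(S-\E[S])/s$. We write $|a|$ for the maximum norm on $\Z^2$, $|\cdot|_q$ for the norm of $\ell^q(\Z^2)$ and $\|\cdot\|_q$ for that of $L^q(\P)$.

\begin{corollary}\label{cor:var}
We have $\E[\tau^{-p}\bar V^p_{n,m}]=\mu_p-\mathfrak b_n/n$, and $\mathfrak b_n$ increases to a finite positive limit. Moreover, $s^2\asymp n\sum_jm_j^2$, and $s^2=nm^2v_m^2(1+o(1))$ as $n\to\infty$, uniformly in $m$ and the sites.
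\end{corollary}

\begin{proof}
The first claim follows from $\E[|Z_i(y)|^p]=\mu_p\nu_i^p$ and $0<1-\nu_i^p\lesssim i^{-3/2}$.

By the Hermite expansion of the even function $|x|^p$, the function $\rho_p(z)$ is a power series in $z^2$ without constant term, with nonnegative summable coefficients. The first coefficient is positive because $\E[|N|^p(N^2-1)]=p\mu_p$. Thus $\rho_p$ is continuous on $[-1,1]$, $\rho_p(z)\asymp z^2$, and
\begin{equation}\label{eq:pos}
\Cov(|Z_u|^p,|Z_v|^p)\asymp C_{uv}^2 .
\end{equation}
Keeping only pairs in the same box, Proposition~\ref{prop:cov}(ii) gives $s^2\gtrsim n\sum_jm_j^2$. The reverse bound follows from Proposition~\ref{prop:cov}(i), $\beta\in\ell^2$ and $2m_jm_{j'}\le m_j^2+m_{j'}^2$.

For $l\in\Z$ let
\[
\epsilon_n(l):=\sup_{|y-l|\le1}\Big|\frac1n\sum_{i,j=1}^n\nu_i^p\nu_j^p\,\rho_p\Big(\frac{c_{ij}(y)}{\nu_i\nu_j}\Big)-K_p(y)\Big|.
\]
At a fixed lag $r=i-j$, the summand tends to $\rho_p(\gamma(r,y))$ as $i\to\infty$, uniformly in $y$, and it is $\lesssim\beta(r,l)^2$. Dominated convergence in $(r,l)\in\Z^2$ shows $\sum_l\epsilon_n(l)\to0$. It remains to note that
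\[
|s^2/n-m^2v_m^2|\le\sum_{j,j'}m_jm_{j'}\epsilon_n(j-j')\le\sum_l\epsilon_n(l)\sum_jm_j^2.\qedhere
\]
\end{proof}

Give the box $a=(i,j)$ the weight $w_a:=m_j/s$ if $1\le i\le n$, and $w_a:=0$ otherwise. Put $\bar w_a:=\sum_{|b-a|\le2}w_b$. By Corollary~\ref{cor:var},
\begin{equation}\label{eq:w}
|w|_2\asymp|\bar w|_2\asymp1,\qquad|w|_3^3\asymp|\bar w|_3^3\asymp L\le1.
\end{equation}

We now split off the local part of the field. Let $B_i$, $i\in\Z$, be independent two-sided Brownian motions. Set $U_0:=0$ and $U_i(y):=B_i(y+1)-B_i(y)$ for $i\ge1$, so that $U_i$ has covariance function $\Lambda$. By Proposition~\ref{prop:cov}(iii) we may assume that
\begin{equation}\label{eq:split}
Z_u=Z_u'+\zeta_u,\qquad\zeta_{(i,k)}:=\eps\big(U_i(y_k)-U_{i-1}(y_k)\big),
\end{equation}
with a centred Gaussian vector $Z'$ independent of $(B_i)$. Write $\E'$ for the conditional expectation given $Z'$, and put
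\[
M:=\E'[F],\qquad T:=F-M,\qquad V:=\E'[T^2],\qquad V_0:=\E[V]=1-\E[M^2].
\]
Then
\[
T=\sum_a\eta_a,\qquad\eta_a:=\frac1s\sum_{a(u)=a}\big(|Z_u|^p-\E'[|Z_u|^p]\big),\qquad\|\eta_a\|_q\lesssim w_a.
\]
The paths $\omega_{(i,j)}:=(B_i(j+t)-B_i(j))_{0\le t\le1}$ are independent, and $\eta_a$ depends only on $Z'$ and on the $\omega_b$ with $b\in a+\{-1,0\}\times\{0,1\}$. Given $Z'$, families of the $\eta_a$ whose index sets are at distance at least $2$ are therefore independent. Splitting $\Z^2$ into four residue classes modulo $2$ and using Burkholder's inequality, we get for $q\ge2$
\begin{equation}\label{eq:T}
\|T\|_q\lesssim|w|_2\lesssim1.
\end{equation}

We need three lemmas, whose proofs are given in Section~\ref{sec:proofs}. The first concerns the conditional mean and variance.

\begin{lemma}\label{lem:MV}
For all $q\ge2$, $\|M\|_q\lesssim1$ and $\|V-V_0\|_q\lesssim L^{2/3}$. If $g\in C^3(\R)$ and its first three derivatives are bounded in absolute value by $(1+|x|)^\kappa$, then
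\[
|\Cov(g(M),V)|\lesssim L\qquad\text{and}\qquad\big|\E[g(M)]-\E[g(\sqrt{1-V_0}\,N)]\big|\lesssim L.
\]
\end{lemma}

The second says that the law of $T$ remains stable under shifts when the noise near one box is frozen.

\begin{lemma}\label{lem:shift}
There is $L_0=L_0(p)>0$ such that the following holds if $L\le L_0$. We have $V_0\gtrsim1$. On an extension of the probability space there are an event $\mathcal D$ with $\P(\mathcal D)\lesssim L^{4/3}$ and $\sigma$-fields $\mathcal H_a\supseteq\sigma(Z',\omega_b:|b-a|\le3)$, $a\in\Z^2$, such that
\[
\big|\E[\psi(T+R_1)-\psi(T+R_2)\,|\,\mathcal H_a]\big|\lesssim\big(|R_1-R_2|+\ind_{\mathcal D}\big)(1+|R_1|+|R_2|)^\kappa\,\E[(1+|T|)^\kappa\,|\,\mathcal H_a]
\]
for all $\mathcal H_a$-measurable $R_1,R_2$ and all measurable $\psi$, possibly depending on $Z'$, with $|\psi(t)|\le(1+|t|)^\kappa$.
\end{lemma}

The third provides the lower bound.

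\begin{lemma}\label{lem:third}
If $p\ge1$, then $\E[F^3]\gtrsim L$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is contained in Corollary~\ref{cor:var}.

\smallskip
(b) By \eqref{eq:T} and Lemma~\ref{lem:MV}, all moments of $F$, $M$, $T$ and $V$ are bounded. We may thus assume $L\le L_0$. We may also take $h$ continuous, since this does not change the supremum over $h$. Let $H(x,z):=\E[h(x+\sqrt zN)]$. We first show that
\begin{equation}\label{eq:step1}
\big|\E[h(F)]-\E[H(M,V)]\big|\lesssim L.
\end{equation}
The complement of $\Omega^*:=\{|V-V_0|\le V_0/2\}$ has probability $\lesssim L^{4/3}$, so by H\"older's inequality it contributes $O(L)$. On $\Omega^*$, where $V\asymp1$, the function
\[
g(t):=\frac1V\,e^{t^2/(2V)}\int_{-\infty}^t\big(h(M+x)-H(M,V)\big)e^{-x^2/(2V)}\,dx
\]
solves Stein's equation $Vg'(t)-tg(t)=h(M+t)-H(M,V)$. The integral over $\R$ vanishes, so for $t>0$ we may integrate over $(t,\infty)$ instead. This gives $|g(t)|\lesssim(1+|M|)^\kappa(1+|t|)^{\kappa-1}$, and the equation then gives $|g'(t)|\lesssim(1+|M|)^\kappa(1+|t|)^\kappa$. Put $g:=0$ off $\Omega^*$.

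Let $T_a:=\sum_{|b-a|\le1}\eta_b$ and $T_a^*:=\sum_{|b-a|\le2}\eta_b$. Given $Z'$, the variable $\eta_a$ is centred and independent of $T-T_a$. Hence
\[
V=\sum_a\E'[\eta_aT_a],\qquad\E'[Tg(T)]=\sum_a\int_0^1\E'[\eta_aT_a\,g'(T-tT_a)]\,dt.
\]
Since $\eta_aT_a$ is conditionally independent of $T-T_a^*$, it follows that
\begin{align*}
\E[Vg'(T)-Tg(T)]={}&\sum_a\E\Big[\E'[\eta_aT_a]\big(g'(T)-g'(T-T_a^*)\big)\Big]\\
&-\sum_a\int_0^1\E\Big[\eta_aT_a\big(g'(T-tT_a)-g'(T-T_a^*)\big)\Big]dt.
\end{align*}
The variables $\eta_a$, $T_a$ and $T_a^*$ are $\mathcal H_a$-measurable, and their $L^q$-norms are $\lesssim\bar w_a\lesssim1$. Conditioning on $\mathcal H_a$ and applying Lemma~\ref{lem:shift}, H\"older's inequality and \eqref{eq:w}, we obtain
\[
\big|\E[Vg'(T)-Tg(T)]\big|\lesssim\sum_a\bar w_a^2\big(\bar w_a+\P(\mathcal D)^{3/4}\big)\lesssim L.
\]
This proves \eqref{eq:step1}.

Differentiating the Gaussian density shows that each partial derivative of $H$ is $\lesssim(1+|x|+z)^\kappa$ for $z\ge V_0/2\gtrsim1$. Consequently,
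\[
\big|H(x,z)-H(x,V_0)-\partial_zH(x,V_0)(z-V_0)\big|\lesssim(1+|x|+z)^\kappa(z-V_0)^2 .
\]
This is also true for $0\le z<V_0/2$, because then $(z-V_0)^2\gtrsim1$. By Lemma~\ref{lem:MV},
\begin{align*}
\E[H(M,V)]&=\E[H(M,V_0)]+\Cov\big(\partial_zH(M,V_0),V\big)+O(L^{4/3})\\
&=\E[H(\sqrt{1-V_0}\,N,V_0)]+O(L)=\E[h(N)]+O(L).
\end{align*}

(c) The upper bounds follow from (b). Let $\phi(x):=\P(F>x)-\P(N>x)$. Applying (b) with $\kappa=4$ to multiples of indicators of half-lines gives $|\phi(x)|\lesssim L(1+|x|)^{-4}$. By Lemma~\ref{lem:third} there are $c,C>0$, depending only on $p$, such that for every $R\ge1$
\[
cL\le\E[F^3]=3\int_\R x^2\phi(x)\,dx\le3R^2\int_{-R}^R|\phi(x)|\,dx+\frac{CL}R.
\]
With $R=1+2C/c$ we get $\int_{-R}^R|\phi|\gtrsim L$. The lower bounds follow, as $d_W=\int_\R|\phi|$ and $d_{TV}\ge d_K=\sup|\phi|$.

\smallskip
(d) Sufficiency follows from (b). Suppose that $F\overset{d}{\to}\mathcal N(0,1)$ along a sequence for which $L$ stays away from zero. As $L\le n^{-1/2}$, we may assume that $n$ is constant. Rank the cells by their counts and let $w_{(1)}\ge w_{(2)}\ge\dots$ be the ordered values $m_j/s$. Along a subsequence, $w_{(j)}\to w_j^*$ for every $j$. By \eqref{eq:w} we have $\sum_j(w_j^*)^2<\infty$ and $L\lesssim w_{(1)}$, so $w_1^*>0$. Choose $J'\to\infty$ so slowly that $\sum_{j\le J'}|w_{(j)}^2-(w_j^*)^2|\to0$. For fixed $J$ write $F=F_1+F_2+F_3$, where the three terms are the centred contributions of the cells with ranks in $[1,J]$, $(J,J']$ and $(J',\infty)$.

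Since $|Z_u|^p\ge0$, we have $F_1\ge-C_J$ for a constant $C_J$. By \eqref{eq:pos} all covariances are nonnegative, so $1-\Var(F_3)\gtrsim w_{(1)}^2$. We may thus assume $\Var(F_3)\to z^2$ with $0\le z<1$. Then $F_3\overset d\to zN$. This is clear for $z=0$. For $z>0$ it follows from (b), applied to the sites that make up $F_3$, because $w_{(J')}\to0$.

For $F_2$ we use the following inequality \cite[Thm.~1]{CDP}. If the correlation matrix of a centred Gaussian vector $(N_a)$ has all eigenvalues at most $q$, then $\E[\prod_af_a(N_a)]\le\prod_a\|f_a(N_a)\|_q$ for all measurable $f_a\ge0$. Now $F_2$ is the average of $\sum_aw_a(|Z_{u_a}|^p-\E[|Z_{u_a}|^p])$ over all ways of choosing one index $u_a$ in each of its nonempty boxes. For every such choice, the absolute row sums of the correlation matrix of $(Z_{u_a})$ are bounded by some $q$ depending only on $n$, by Proposition~\ref{prop:cov}(i). Moreover, $\E[e^{-t(\Theta-\E\Theta)}]\le e^{t^2\E[\Theta^2]/2}$ for any random variable $\Theta\ge0$ and $t\ge0$. Jensen's inequality therefore yields
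\[
\E[e^{-tF_2}]\le\exp\Big(\tfrac12\,q\mu_{2p}\,t^2\,n\sum_{J<j\le J'}w_{(j)}^2\Big),\qquad t\ge0.
\]
Hence $\limsup\P(F_2\le-x)\le e^{-x^2/\epsilon_J}$ for $x>0$, with positive numbers $\epsilon_J\to0$ as $J\to\infty$. Fix $\delta\in(0,1-z)$, and then $J$ with $\epsilon_J\le\delta^2$. In the limit we find
\[
\P(N\le-x)\le e^{-x^2}+\P\big(zN\le C_J-(1-\delta)x\big)\qquad\text{for all }x>0,
\]
which is false for large $x$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Since $L\le n^{-1/2}$, $F$ converges to $N$ in total variation. By Corollary~\ref{cor:var}, $v_m^2\asymp1/\meff$ for large $n$, and
\begin{equation}\label{eq:affine}
\sqrt n\,\big(\tau^{-p}\bar V^p_{n,m}-\mu_p\big)=v_m(1+o(1))F-\mathfrak b_n/\sqrt n
\end{equation}
with a deterministic $o(1)$. As $\mathfrak b_n\asymp1$, this gives (a).

By Proposition~\ref{prop:cov}(i), $K_p$ is continuous and $\Psi_y(1)^2\lesssim K_p(y)\lesssim(1+y^2)^{-2}$. By \eqref{eq:affine} and the convergence of types theorem, \eqref{eq:BT} holds if and only if $m/n\to0$ and $mv_m^2\to K_p(0)$. The second condition means $\sum_{k\ne l}K_p(y_k-y_l)=o(m)$. It implies \eqref{eq:pairs}, because $K_p$ is bounded away from zero on compact sets. Conversely, under \eqref{eq:pairs} we have $\sum_jm_j^2=m+o(m)$. For fixed $R\ge2$, the pairs with $|y_k-y_l|\le R$ then contribute $o(m)$, and the others contribute $\lesssim R^{-3}\sum_jm_j^2$. Letting $R\to\infty$ proves (b).

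In (c) put $m':=\min(m,1+mr)$. At most $2m'$ cells are occupied, and $\max_jm_j\le\min(m,1+1/r)\le3m/m'$. Thus $\sum_jm_j^q\asymp m^q(m')^{1-q}$ for $q=2,3$, which gives the orders of $\meff$ and $L$. The two limits follow by dominated convergence from $mv_m^2=\sum_{|l|<m}(1-|l|/m)K_p(lr)$.
\end{proof}

It remains to see that Theorem~\ref{thm:main}(c) fails for some $p<1$. The skewness of $|N|^p$ is continuous in $p$ and positive at $p=1$. As $p\downarrow0$ it tends to the skewness of $\log|N|$, whose third cumulant is $-2\sum_{k\ge0}(2k+1)^{-3}<0$. So it vanishes at some $p_0\in(0,1)$. By the Edgeworth expansion for non-lattice laws \cite[Sec.~XVI.4]{Feller}, the standardized sum of $m$ independent copies of $|N|^{p_0}$ is at Kolmogorov distance $o(m^{-1/2})$ from $N$. Take $n=1$ and $m$ sites so far apart that $(Z_u)$ is within total variation distance $1/m$ of a vector of independent $\mathcal N(0,\nu_1^2)$ variables. Then $L=m^{-1/2}$, but $d_K(F,N)=o(L)$.

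\section{Remaining proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:cov}}

It\^o's isometry and the semigroup property give $\Cov(X_t(x),X_{t'}(x'))=\frac{\sigma^2}2\int_{|t-t'|}^{t+t'}G(r,x-x')\,dr$. After rescaling,
\begin{equation}\label{eq:covY}
\Cov\big(Y_i(y'+y),Y_j(y')\big)=\tfrac12\big(\Psi_y(i+j)-\Psi_y(|i-j|)\big).
\end{equation}
Taking differences in $i$ and $j$ yields \eqref{eq:cov}, which is equivalent to a formula in \cite[Sec.~3.1]{BT}.

\smallskip
(i) For $|r|\ge2$ we have
\begin{equation}\label{eq:second}
\gamma(r,y)=\frac12\int_{-1}^1(1-|t|)\,\Psi_y''(|r|+t)\,dt,\qquad\Psi_y''(s)=\frac14s^{-3/2}\Big(\frac{y^2}s-1\Big)e^{-y^2/(2s)}.
\end{equation}
For $s\ge1$ and $k\le2$, $|\partial_y^k\Psi_y''(s)|\lesssim s^{-3/2}e^{-y^2/(4s)}\lesssim(s+y^2)^{-3/2}$. Hence $|\partial_y^k\gamma(r,y)|\lesssim\beta(r,y)$ for $|r|\ge2$. For $|r|\le1$, $\gamma(r,y)$ is a linear combination of $\Psi_y(1)$ and $\Psi_y(2)$. These are bounded, and for $|y|\ge1$, $s\le2$ and $k\le2$,
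\[
|\partial_y^k\Psi_y(s)|\lesssim\int_0^2t^{-(1+k)/2}e^{-y^2/(4t)}\,dt\lesssim e^{-y^2/16}.
\]
Since $i+j-1>|i-j|$, the bounds carry over to $c_{ij}$.

\smallskip
(ii) As $\Psi_0(s)=\sqrt s$, the numbers $\gamma(r,0)$, $r\ge1$, are negative and increasing, with $\gamma(1,0)=2^{-1/2}-1$. This gives the range of $\nu_i^2$. For $|y|\le1$, restricting the integral to $[1/2,1]$ shows $\Psi_y(1)\ge1/(4e)$. Thus $c_{11}(y)=\Psi_y(2)/2\ge1/(8e)>1/25$. For $i\ge2$, \eqref{eq:second} gives $c_{ii}(y)\ge1/(4e)-2^{-3/2}/8>1/25$. The last claim follows from
\[
\Var\big(Y_i(y)-Y_i(0)\big)=\Psi_0(2i)-\Psi_y(2i)\le\frac12\int_0^\infty t^{-1/2}\big(1-e^{-y^2/(2t)}\big)dt\lesssim|y|.
\]

(iii) With $z=e^{-\lambda^2/2}$, the right-hand side of \eqref{eq:covY} equals
\[
\frac1{\sqrt{2\pi}}\int_\R e^{\mathrm i\lambda y}\,\frac{z^{|i-j|}-z^{i+j}}{2\lambda^2}\,d\lambda.
\]
The matrix $(z^{|i-j|}-z^{i+j})_{1\le i,j\le n}$ is the covariance matrix of an autoregression started at zero. It equals $(1-z^2)(A^\top A)^{-1}$, where $A$ has ones on the diagonal, $-z$ on the subdiagonal and zeros elsewhere. As $A$ has operator norm at most $2$, the eigenvalues of this matrix are at least $(1-z^2)/4$. The matrix-valued spectral density of $Y$ therefore dominates a constant multiple of $(1-e^{-\lambda^2})\lambda^{-2}\ge(1+\lambda^2)^{-1}$ times the identity. The spectral density of $\Lambda$ is $(1-\cos\lambda)/(\pi\lambda^2)\lesssim(1+\lambda^2)^{-1}$, and (iii) follows. \qed

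\subsection{Proof of Lemma~\ref{lem:MV}}

Write $Z_u'=\langle e_u,\Xi\rangle$ with deterministic vectors $e_u$ and a standard Gaussian vector $\Xi$. Let $\Xi_t:=t\Xi+\sqrt{1-t^2}\,\tilde\Xi$, where $\tilde\Xi$ is an independent copy of $\Xi$. For locally Lipschitz functions with polynomially bounded gradients we use the Poincar\'e inequality \cite[Thm.~2.2]{Pisier} and the covariance identity \cite[Sec.~2.9]{NP12},
\begin{equation}\label{eq:gauss}
\|R-\E[R]\|_q\lesssim\big\||\nabla R|\big\|_q,\qquad\Cov(R_1,R_2)=\int_0^1\E\big[\langle\nabla R_1(\Xi),\nabla R_2(\Xi_t)\rangle\big]\,dt.
\end{equation}
The constant does not depend on the dimension.

For $a\in\Z^2$ let $\mathcal E_a$ consist of the vectors $e_v$ with $|a(v)-a|\le1$, together with the normalized differences
\[
\frac{e_{(i,k)}-e_{(i,l)}}{|y_k-y_l|^{1/2}},\qquad a(i,k)=a,\quad0<|y_k-y_l|<1.
\]
We claim that
\begin{equation}\label{eq:inner}
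|\langle e,e'\rangle|\lesssim\beta(a-b)\qquad\text{for }e\in\mathcal E_a,\ e'\in\mathcal E_b.
\end{equation}
The covariance matrix of $Z'$ is dominated by that of $Z$, so all these vectors have bounded length by Proposition~\ref{prop:cov}(ii). This settles the case $|a-b|\le3$. If $|a-b|\ge4$, the points involved in $e$ and in $e'$ are separated by at least $2$ in time or at least $1$ in space. The corresponding $\zeta$'s are then uncorrelated, so the cross-covariances of $Z'$ and of $Z$ agree. Now \eqref{eq:inner} follows from Proposition~\ref{prop:cov}(i), on writing differences of $c_{ij}$ as integrals of $c_{ij}'$ or $c_{ij}''$.

Say that a function $R$ of $\Xi$ has \emph{size} $x=(x_a)_{a\in\Z^2}$ if
\[
\nabla R=\sum_a\sum_{e\in\mathcal E_a}\alpha_{a,e}\,e\qquad\text{with}\qquad\sum_{e\in\mathcal E_a}\|\alpha_{a,e}\|_q\lesssim x_a\quad\text{for all }q\ge2.
\]
In this case \eqref{eq:gauss}, \eqref{eq:inner} and Young's inequality with $\beta\in\ell^{3/2}$ give
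\begin{equation}\label{eq:size}
\|R-\E[R]\|_q^2\lesssim\sum_{a,b}x_ax_b\,\beta(a-b)\lesssim|x|_{3/2}^2.
\end{equation}

\emph{The conditional mean.} Up to an additive constant, $M=s^{-1}\sum_uf_u(Z_u')$ with $f_u(z):=\E[|z+\zeta_u|^p]$. Since $\Var(\zeta_u)\in\{\eps^2,2\eps^2\}$, the function $f_u$ is even and smooth, and each of its derivatives is $\lesssim(1+|z|)^p$. We have
\[
\nabla M=\frac1s\sum_uf_u'(Z_u')\,e_u,\qquad D:=\int_0^1\E[\nabla M(\Xi_t)\,|\,\Xi]\,dt=\frac1s\sum_u\tilde f_u(Z_u')\,e_u,
\]
where $\tilde f_u(z):=\int_0^1\E[f_u'(tz+\sqrt{1-t^2}\,|e_u|N)]\,dt$ obeys the same bounds. Both $f_u'$ and $\tilde f_u$ are odd. For $e\in\mathcal E_a$, the variables $\langle\nabla M,e\rangle$ and $\langle D,e\rangle$ are therefore centred, and by \eqref{eq:inner} they have size $(w_b\beta(a-b))_b$. The first inequality in \eqref{eq:size} and $2w_bw_{b'}\le w_b^2+w_{b'}^2$ yield
\begin{equation}\label{eq:dir}
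\begin{aligned}
\|\langle\nabla M,e\rangle\|_q^2+\|\langle D,e\rangle\|_q^2&\lesssim\sum_{b,b'}w_bw_{b'}\,\beta(a-b)\beta(a-b')\beta(b-b')\\
&\le\sum_bw_b^2\,\beta(a-b)\,(\beta*\beta)(a-b)=:\hat w_a^2.
\end{aligned}
\end{equation}
As $\beta\in\ell^{3/2}$ and $\beta*\beta\in\ell^3$, their product is summable. Hence $|\hat w|_3\lesssim|w|_3\lesssim L^{1/3}$. If $R$ has size $x$, then \eqref{eq:gauss}, \eqref{eq:dir} and H\"older's inequality give
\begin{equation}\label{eq:covsize}
|\Cov(g(M),R)|\lesssim\|g'(M)\|_2\sum_ax_a\hat w_a\lesssim\|g'(M)\|_2\,|x|_{3/2}\,L^{1/3}.
\end{equation}

Let $\Gamma:=\langle\nabla M,D\rangle$. By \eqref{eq:gauss}, $\E[Mg(M)]=\E[g'(M)\Gamma]$, and in particular $\E[\Gamma]=1-V_0$. Since
\[
\nabla\Gamma=\frac1s\sum_u\Big(f_u''(Z_u')\langle D,e_u\rangle+\tilde f_u'(Z_u')\langle\nabla M,e_u\rangle\Big)e_u,
\]
$\Gamma$ has size $(w_a\hat w_a)_a$, whose $\ell^{3/2}$-norm is $\lesssim L^{2/3}$. By \eqref{eq:size}, $\|\Gamma\|_q\lesssim1$. The identity $\E[M^{2k}]=(2k-1)\E[M^{2k-2}\Gamma]$ then shows $\|M\|_{2k}^2\le(2k-1)\|\Gamma\|_k$, so all moments of $M$ are bounded. Take $N$ independent of $\Xi$ and put $M_t:=\sqrt t\,M+\sqrt{(1-t)(1-V_0)}\,N$. For $0<t<1$,
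\[
\frac{d}{dt}\E[g(M_t)]=\frac12\E\big[g''(M_t)(\Gamma-\E[\Gamma])\big]=O(L)
\]
by \eqref{eq:covsize}, applied conditionally on $N$. Integrating over $t$ proves the last assertion of the lemma.

\smallskip
\emph{The conditional variance.} We have
\[
V=\frac1{s^2}\sum_{u,v}\Big(\E'[|Z_u|^p|Z_v|^p]-f_u(Z_u')f_v(Z_v')\Big).
\]
A pair $u=(i,k)$, $v=(j,l)$ contributes only if $\zeta_u$ and $\zeta_v$ are correlated, that is, if $|i-j|\le1$ and $d:=|y_k-y_l|<1$. For such a pair, $|Z_u|^p|Z_v|^p$ is a function of
\[
\mathbf Z:=\begin{cases}(Z_u,Z_v),&|i-j|=1,\\ \big(Z_u,(Z_u-Z_v)/\sqrt d\big),&i=j,\ d>0,\\ Z_u,&i=j,\ d=0.\end{cases}
\]
Decompose $\mathbf Z=\mathbf Z'+\boldsymbol\zeta$ according to \eqref{eq:split}. The components of $\mathbf Z'$ have the form $\langle e,\Xi\rangle$ with $e\in\mathcal E_{a(u)}$. With $\iota_1=1$ and $\iota_i=2$ for $i\ge2$, the covariance matrix $\Sigma$ of $\boldsymbol\zeta$ is, in the three cases,
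\[
\eps^2\begin{pmatrix}\iota_i&d-1\\ d-1&\iota_j\end{pmatrix},\qquad\eps^2\iota_i\begin{pmatrix}1&\sqrt d\\ \sqrt d&2\end{pmatrix},\qquad\eps^2\iota_i.
\]
Thus $\Sigma^{-1}$ is bounded, uniformly in $d$. The gradient of $\E'[|Z_u|^p|Z_v|^p]$ with respect to $\mathbf Z'$ equals $\E'[|Z_u|^p|Z_v|^p\,\Sigma^{-1}\boldsymbol\zeta]$, and so has bounded moments of every order. The same is true of the coefficients of $e_u$ and $e_v$ in the gradient of $f_u(Z_u')f_v(Z_v')$. Counting the pairs with $a(u)=a$, we see that $V$ has size $(w_a\bar w_a)_a$, whose $\ell^{3/2}$-norm is $\lesssim L^{2/3}$. The two assertions about $V$ now follow from \eqref{eq:size} and \eqref{eq:covsize}. \qed

\subsection{Proof of Lemma~\ref{lem:shift}}

We exhibit a sum of independent uniform variables inside $T$. Split each path as $\omega_b(t)=t\xi_b+\omega_b^\circ(t)$, where $\xi_b:=\omega_b(1)$ is standard normal and independent of the bridge $\omega_b^\circ$. For $i\ge1$ and $0\le t\le1$,
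\begin{equation}\label{eq:hat}
U_i(j+t)=(1-t)\xi_{(i,j)}+t\xi_{(i,j+1)}+\omega^\circ_{(i,j+1)}(t)-\omega^\circ_{(i,j)}(t).
\end{equation}
For $b=(i,j)$ with $1\le i\le n$, the variable $\xi_b$ thus enters only the $Z_u$ with $u$ in
\[
\mathcal U_b:=\big\{(i',k):i'\in\{i,i+1\},\ i'\le n,\ |y_k-j|<1\big\}.
\]
Its coefficient is $\eps\Lambda(y_k-j)$ for $i'=i$ and $-\eps\Lambda(y_k-j)$ for $i'=i+1$. These $Z_u$ depend only on $Z'$ and on the $\omega_{b'}$ with $|b'-b|\le1$. Put $\ell_b:=s^{-1}\sum_k\Lambda(y_k-j)$. Then $w_{(i,j)}\le\ell_{(i,j)}+\ell_{(i,j+1)}$ and $\ell_b\le\bar w_b$. By \eqref{eq:w} there is a finite set $\mathcal B$ of boxes with $\ell_b>0$, contained in one residue class of $\Z^2$ modulo $3$, such that
\[
\lambda_0:=\sum_{b\in\mathcal B}\ell_b^2\asymp1,\qquad\sum_{b\in\mathcal B}\ell_b^3\lesssim L.
\]
The neighbourhoods $\{b':|b'-b|\le1\}$, $b\in\mathcal B$, are disjoint. Let $\mathcal H$ be generated by $Z'$, all bridges and all $\xi_b$ with $b\notin\mathcal B$. Then $s^{-1}\sum_{u\in\mathcal U_b}|Z_u|^p=\Phi_b(\xi_b)$ with an $\mathcal H$-measurable function $\Phi_b$, and $T-\sum_{b\in\mathcal B}\Phi_b(\xi_b)$ is $\mathcal H$-measurable.

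\smallskip
\emph{Uniform components.} Let $Z_b^*:=\max_{u\in\mathcal U_b}|Z_u'|$. Since the covariance of $Z'$ is dominated by that of $Z$, Proposition~\ref{prop:cov}(ii) and Dudley's entropy bound give $\E[Z_b^*]\le C_0$ for an absolute constant $C_0\ge1$. Put $I:=\eps^{-1}[4C_0+2,4C_0+3]$. For $b=(i,j)\in\mathcal B$ let $\Omega_b\in\mathcal H$ be the event on which
\begin{itemize}
\item $Z_b^*\le4C_0$ and $\xi_{(i,j-1)},\xi_{(i,j+1)}\in I$;
\item $\eps\sup_t|\omega^\circ_{b'}(t)|\le1/5$ for all $b'$ with $|b'-b|\le1$;
\item $\eps|\xi_{b'}|\le1/5$ for the six $b'$ with $|b'-b|\le1$ and first coordinate $i\pm1$.
\end{itemize}
If $\Omega_b$ occurs and $\xi_b\in I$, then \eqref{eq:split} and \eqref{eq:hat} show that $Z_{(i,k)}$ and $-Z_{(i+1,k)}$ lie in $[1,8C_0+4]$ for all indices in $\mathcal U_b$. On $\Omega_b$ we therefore have
\[
\Phi_b'=\frac{\eps p}{s}\sum_{(i',k)\in\mathcal U_b}\Lambda(y_k-j)\,|Z_{(i',k)}|^{p-1}\asymp\ell_b\qquad\text{throughout }I.
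\]
In particular, $\Phi_b(I)$ is an interval of length $|\Phi_b(I)|\asymp\ell_b$. Take further independent variables $\upsilon_b$, uniform on $[0,1]$, and let $\chi_b$ be the indicator of the event
\[
\Omega_b\cap\{\xi_b\in I\}\cap\Big\{\upsilon_b\le\pi_0\sqrt{2\pi}\,e^{\xi_b^2/2}\,\frac{\Phi_b'(\xi_b)}{|\Phi_b(I)|}\Big\}.
\]
Here $\pi_0=\pi_0(p)>0$ is so small that the threshold is at most one. Given $\mathcal H$, the pairs $(\xi_b,\chi_b)$, $b\in\mathcal B$, are independent and $\P(\chi_b=1\,|\,\mathcal H)=\pi_0\ind_{\Omega_b}$. Given also $\chi_b=1$, the density of $\xi_b$ is proportional to $\Phi_b'\ind_I$, so $\Phi_b(\xi_b)$ is uniform on $\Phi_b(I)$.

\smallskip
\emph{Their total weight.} The function $A:=\sum_{b\in\mathcal B}\ell_b^2Z_b^*$ of $\Xi$ is Lipschitz. Almost everywhere its gradient has the form $\sum_b\pm\ell_b^2e_{u_b}$ with $e_{u_b}\in\mathcal E_b$. By \eqref{eq:gauss}, \eqref{eq:inner} and Young's inequality,
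\[
\Var(A)\lesssim\sum_{b,b'\in\mathcal B}\ell_b^2\ell_{b'}^2\,\beta(b-b')\lesssim L^{4/3}.
\]
Hence $\P(A>2C_0\lambda_0)\lesssim L^{4/3}$. On $\{A\le2C_0\lambda_0\}$ we have $\sum_b\ell_b^2\ind_{\{Z_b^*\le4C_0\}}\ge\lambda_0/2$. Given $Z'$, the $\chi_b$ are independent, and $\E'[\chi_b]=\pi_1\ind_{\{Z_b^*\le4C_0\}}$ for a constant $\pi_1=\pi_1(p)>0$. So $Q:=\sum_{b\in\mathcal B}\chi_b\ell_b^2$ has conditional mean at least $\pi_1\lambda_0/2$ on that event, and conditional variance at most $\sum_b\ell_b^4\lesssim L^{4/3}$. By Chebyshev's inequality,
\[
\mathcal D:=\{Q<\pi_1\lambda_0/4\}\qquad\text{satisfies}\qquad\P(\mathcal D)\lesssim L^{4/3}.
\]

\emph{Shifts.} Let $\mathcal H_a$ be generated by $\mathcal H$, by $\chi_b$ and $(1-\chi_b)\xi_b$ for $b\in\mathcal B$, and by the $\xi_b$ with $|b-a|\le3$. Then $\mathcal D\in\mathcal H_a$, and on $\mathcal D$ the asserted inequality follows from the growth bound on $\psi$. Given $\mathcal H_a$, the variable $T$ is a constant plus the sum of the independent uniform variables $\Phi_b(\xi_b)$ with $\chi_b=1$ and $|b-a|>3$. At most nine $b\in\mathcal B$ satisfy $|b-a|\le3$, and each has $\ell_b^2\lesssim L^{2/3}$. If $L_0$ is small enough, then $\P(\mathcal D)\le1/2$ and $\Var(T\,|\,\mathcal H_a)\gtrsim1$ off $\mathcal D$. In particular $V_0=\E[T^2]\gtrsim1$.

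Off $\mathcal D$, the conditional density $\varphi$ of $T$ is log-concave, compactly supported and symmetric about its mean $t_0$. Every symmetric log-concave density satisfies $\varphi(t_0)^2\int(t-t_0)^2\varphi(t)\,dt\le1/2$, see \cite{Hensley}. Thus $\varphi(t_0)\lesssim1$. Let $\varpi(t):=(1+|t|)^\kappa$. Integration by parts on either side of the mode $t_0$, followed by Jensen's inequality for the convex function $\varpi$, gives
\[
\int\varpi\,|d\varphi|\le2\varpi(t_0)\varphi(t_0)+\int|\varpi'(t)|\,\varphi(t)\,dt\lesssim\E[\varpi(T)\,|\,\mathcal H_a].
\]
Finally, by Fubini's theorem,
\[
\int\varpi(t)\,|\varphi(t-R_1)-\varphi(t-R_2)|\,dt\le|R_1-R_2|\,(1+|R_1|+|R_2|)^\kappa\int\varpi\,|d\varphi|.
\]
The last two displays prove the asserted inequality off $\mathcal D$. \qed

\subsection{Proof of Lemma~\ref{lem:third}}

For $0<\delta\le1$ let $f(x):=(x^2+\delta)^{p/2}$ and $S_f:=\sum_uf(Z_u)$. Since $p\ge1$, the function $f$ is convex. It is smooth with polynomially bounded derivatives, and $\int_{-1}^1f''=2f'(1)\gtrsim1$ uniformly in $\delta$. Let $(\hat Z(t))_{0\le t\le1}$ be a Brownian motion with covariance $t(C_{uv})$, natural filtration $(\mathcal F_t)$ and $\hat Z_u(1)=Z_u$. Put
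\[
\alpha_v(t):=\E[f'(Z_v)\,|\,\mathcal F_t],\qquad\tilde\alpha_v(t):=\E[f''(Z_v)\,|\,\mathcal F_t]\ge0,\qquad A_u(t):=\sum_vC_{uv}\alpha_v(t).
\]
Then $\alpha_v(t)$ is a smooth function of $\hat Z_v(t)$ with derivative $\tilde\alpha_v(t)$. By the Clark--Ocone formula,
\[
\mathcal M_t:=\E[S_f\,|\,\mathcal F_t]-\E[S_f]=\sum_v\int_0^t\alpha_v(r)\,d\hat Z_v(r).
\]
It\^o's formula gives $\E[\mathcal M_1^3]=3\int_0^1\E[\mathcal M_t\Theta_t]\,dt$ with $\Theta_t:=\sum_{u,v}C_{uv}\alpha_u(t)\alpha_v(t)$. The derivative of $\Theta_t$ with respect to $\hat Z_u(t)$ is $2\tilde\alpha_u(t)A_u(t)$. Applying the Clark--Ocone formula to $\Theta_t$, and then It\^o's isometry, we get
\[
\E[\mathcal M_t\Theta_t]=2\sum_u\int_0^t\E[A_u(r)\tilde\alpha_u(t)A_u(t)]\,dr=2\sum_u\int_0^t\E[f''(Z_u)A_u(r)A_u(t)]\,dr.
\]
With $\bar A_u:=\int_0^1A_u(t)\,dt$ this yields
\begin{equation}\label{eq:third}
\E\big[(S_f-\E[S_f])^3\big]=3\sum_u\E\big[f''(Z_u)\,\bar A_u^2\big].
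\end{equation}

To bound $\bar A_u$ from below, we test it against $P_u:=\hat Z_u(1/2)-Z_u/2$. This variable is centred, independent of $Z_u$ and has variance at most $1/4$. Also $\Cov(P_u,\hat Z_v(t))=\frac12C_{uv}\min(t,1-t)$. Gaussian integration by parts, conditionally on $Z_u$, gives
\[
\E[P_u\bar A_u\,|\,Z_u]=\frac12\sum_vC_{uv}^2\int_0^1\min(t,1-t)\,\E[\tilde\alpha_v(t)\,|\,Z_u]\,dt,
\]
and every term is nonnegative. The quantity $\E[\tilde\alpha_v(t)\,|\,Z_u]$ is the integral of $f''$ against the normal law with mean $tC_{uv}Z_u/C_{uu}$ and variance $C_{vv}-t^2C_{uv}^2/C_{uu}$. For $t\le1/2$ and $|Z_u|\le1$, Proposition~\ref{prop:cov}(ii) shows that this mean lies in $[-1,1]$ and this variance in $[1/2,1]$. The integral is then $\gtrsim\int_{-1}^1f''\gtrsim1$. By the Cauchy--Schwarz inequality and Proposition~\ref{prop:cov}(ii), for $a(u)=(i,j)$,
\[
\E[\bar A_u^2\,|\,Z_u]\gtrsim\Big(\sum_vC_{uv}^2\Big)^2\gtrsim m_j^2\qquad\text{on }\{|Z_u|\le1\}.
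\]
Since $\E[f''(Z_u)\ind_{\{|Z_u|\le1\}}]\gtrsim1$, the right-hand side of \eqref{eq:third} is $\gtrsim n\sum_jm_j^3$, uniformly in $\delta$. Letting $\delta\downarrow0$ by dominated convergence and dividing by $s^3\asymp(n\sum_jm_j^2)^{3/2}$, we obtain $\E[F^3]\gtrsim L$. \qed

\end{document}
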